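# Robustness to the Holding Period in the Maximum-Sharpe Portfolio Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

What is the Sharpe ratio of a portfolio policy if we follow it for many periods, retraining it on a rolling window? We study fully invested policies under i.i.d. returns with known covariance, as the window length $n$ grows. With a fixed number of assets, the sample maximum-Sharpe portfolio with capped weights is asymptotically optimal for one period. But over holding periods much longer than $n$, its Sharpe ratio converges to exactly that of the minimum-variance portfolio. Under Gaussian returns, better estimation cannot repair this. Any rolling policy that uniformly matches the optimal one-period combination portfolio on an open uncertainty set is, in the worst case over that set, no better than the minimum-variance portfolio in the long run. It is strictly worse if the number of assets is proportional to $n$. For a fixed number of assets and Gaussian returns, we then find the exact asymptotic minimax regret over all holding periods and all rolling policies. If we know only that the minimum-variance portfolio has a positive mean, this regret is $\sqrt{1+\kappa^2}\approx1.107$, where $\kappa\exp(\pi\kappa/2)=1$. An explicit combination portfolio attains it.

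*Keywords:* Finance, Robust optimization, Sharpe ratio, Rolling windows, Minimax regret

## 1. Introduction

Estimation error in mean returns makes the Sharpe ratio hard to optimize. A common remedy is to combine the sample maximum-Sharpe or mean-variance portfolio with the minimum-variance portfolio (Kan & Zhou, 2007; Kan et al., 2022; Lassance, 2021). Chakrabarti (2021) treats this as the choice of a *policy* that maps $n$ training samples to a portfolio. He scores a policy by a Sharpe ratio that counts the randomness of both the training data and the next return. He finds the optimal combination for this score, and his algorithm AlphaRob minimizes the worst-case regret against it.

That score concerns one period. In practice, and in Chakrabarti's experiments, a policy is applied month after month to a rolling window. Each return then has an influence of order $1/n$ on each of the next $n$ portfolios. Its total influence does not vanish as $n$ grows, and the standard deviation of monthly returns does not reveal it. This leads to two questions:

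*Does a policy keep its advantage over the minimum-variance portfolio when it is held for a long time?*

*How close to the maximum Sharpe ratio can one policy stay at every holding period?*

Several lines of work come near these questions. Lo (2002) shows that autocorrelation invalidates the usual annualization of Sharpe ratios. West & McCracken (1998) compute how rolling estimation changes the variance of an out-of-sample average. Our first theorem is a version of their formula. Kazak & Pohlmeier (2019) study tests of out-of-sample portfolio performance, and Paskaramoorthy et al. (2025) study the bias of resampled rolling backtests. Barendse & Cheng (2026) correct Sharpe ratio inference for estimated signals. These papers evaluate given rules. They do not ask what the best rule can achieve.

Pav (2014) uses the Cramér–Rao inequality to bound the quality of a large class of estimated portfolios, but for a single period. Over several periods, dynamic strategies that know the mean can beat the static maximum Sharpe ratio (Li & Ng, 2000; Goetzmann et al., 2007). Deng et al. (2026) analyze such strategies with inputs estimated from a historical sample. We know of no earlier bound on the multi-period Sharpe ratio that covers all rolling policies with an unknown mean, nor of a policy shown to be minimax across holding periods.

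### 1.1. Our Approach

We first compute the limiting Sharpe ratio of a smooth combination portfolio at every holding period. For the sample maximum-Sharpe portfolio, it falls from the maximum Sharpe ratio to that of the minimum-variance portfolio. This step needs only finite variances.

We then turn to arbitrary policies under Gaussian returns. A policy's long-run volatility is at least the sensitivity of its expected return to the mean vector. One-period optimality determines that expected return, and hence its sensitivity. So the loss extends, in a worst-case sense, to every policy that attains Chakrabarti's benchmark.

The same inequality shows what to do instead. For long holding periods, we should put equal risk in the minimum-variance and maximum-Sharpe portfolios. For an unknown holding period, the expected return should follow a logarithmic spiral in the angle between these two portfolios.

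Section 2 states the problem and Section 3 analyzes combination portfolios. Section 4 gives the bounds for all policies and the minimax policy. Section 5 evaluates the formulas, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Formal setup

The returns $\boldsymbol r_t$ of $p\ge2$ assets are i.i.d. with unknown mean $\boldsymbol\mu$. As in Chakrabarti's analysis, the covariance $\Sigma$ is known. A *policy* $\pi$ is any measurable map from $n$ consecutive returns to a portfolio $\boldsymbol w$ with $\mathbf 1^\top\boldsymbol w=1$. In period $t$ we invest a fixed amount in $\boldsymbol w_t=\pi(\boldsymbol r_{t-n},\dots,\boldsymbol r_{t-1})$. The Sharpe ratio for the holding period $T$, expressed per period, is

$$
\mathcal S_T(\pi)=\frac{E\big[\sum_{t=1}^T\boldsymbol w_t^\top\boldsymbol r_t\big]}{\sqrt{T\cdot Var\big[\sum_{t=1}^T\boldsymbol w_t^\top\boldsymbol r_t\big]}}. \tag{1}
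$$

We set $\mathcal S_T=0$ if the policy's return has no second moment. For $T=1$, this is Chakrabarti's expected Sharpe ratio. For a fixed portfolio, it does not depend on $T$.

**Notation.** Let $\boldsymbol z=\Sigma^{-1/2}\boldsymbol\mu$, $\boldsymbol m=\Sigma^{-1/2}\mathbf 1$ and $\boldsymbol e=\boldsymbol m/\|\boldsymbol m\|$. Write

$$
\boldsymbol z=a\boldsymbol e+\boldsymbol b\ \text{ with }\ \boldsymbol b\perp\boldsymbol e,\qquad \Delta=\|\boldsymbol b\|^2,\qquad \theta=\cos\psi=a/\|\boldsymbol z\|.
$$

We assume $a>0$, so $0\le\psi<\pi/2$. The minimum-variance portfolio $\boldsymbol w_{\rm MV}$ has Sharpe ratio $a$. The maximum-Sharpe portfolio $\boldsymbol w_{\rm MS}$ has Sharpe ratio $\|\boldsymbol z\|$.

Put $\boldsymbol y_t=\Sigma^{-1/2}\boldsymbol r_t=\boldsymbol z+\boldsymbol\xi_t$. The noise $\boldsymbol\xi_t$ has mean zero and identity covariance, and its law does not depend on $\boldsymbol z$. We represent $\boldsymbol w$ by $\boldsymbol x=\|\boldsymbol m\|\Sigma^{1/2}\boldsymbol w$. The budget constraint becomes $\boldsymbol e\cdot\boldsymbol x=1$, while $\boldsymbol w_{\rm MV}$ and $\boldsymbol w_{\rm MS}$ become $\boldsymbol e$ and $\boldsymbol z/a$. In units of the standard deviation of $\boldsymbol w_{\rm MV}$, the policy earns $R_t=\boldsymbol x_t\cdot\boldsymbol y_t$. Hence $\mathcal S_T=M/\sigma_T$, where

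$$
M(\boldsymbol z)=E[R_1],\qquad \sigma_T^2=\frac1T Var\Big[\sum_{t=1}^TR_t\Big].
$$

Conditioning on the window gives

$$
M(\boldsymbol z)=\boldsymbol z\cdot E[\boldsymbol x_1],\qquad \sigma_1^2\ge E\|\boldsymbol x_1\|^2,\qquad M(a\boldsymbol e)=a. \tag{2}
$$

With $\rho=p/n$, the Sharpe ratio of the optimal combination in Chakrabarti (2021, Theorem 4) can be rewritten as

$$
\mathcal S_\star=\sqrt{a^2+\Delta^2/(\Delta+\rho)}. \tag{3}
$$

For fixed $p$, this tends to $\|\boldsymbol z\|$. In that case we define the *regret* at holding period $T$ as $\mathrm{Reg}_T=\|\boldsymbol z\|/\mathcal S_T$, with $\mathrm{Reg}_T=\infty$ if $\mathcal S_T\le0$.

## 3. Analysis of the Holding-Period Sharpe Ratio

In this section, $p$ and the noise law are fixed. We consider policies

$$
\boldsymbol x_t=F(\hat{\boldsymbol z}_t),\qquad \hat{\boldsymbol z}_t=\sum_{j=1}^nk_j\,\boldsymbol y_{t-j}.
$$

The weights $k_j\ge0$ sum to one, and $\sum_jk_j^2\to0$ as $n\to\infty$. We set $k_j=0$ outside $1\le j\le n$. The sample mean is the *flat window* $k_j=1/n$.

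The rule $F$ is continuously differentiable on $\{a>0\}$, and $\boldsymbol z$ lies in a compact subset $\mathcal K$ of this half-space. We always *cap* the rule. That is, we multiply $F-\boldsymbol e$ by a smooth function that has compact support in the half-space and equals one near $\mathcal K$. Some cap is needed, since the sample maximum-Sharpe weights have no mean under Gaussian returns (cf. Okhrin & Schmid, 2006). The limits below do not depend on the cap.

The total weight of observation $s$ during the holding period is $K_s=\sum_{t=1}^Tk_{t-s}$. Define

$$
\lambda_1=\frac1T\sum_{s=1}^TK_s,\qquad \lambda_2=\frac1T\sum_{s=1-n}^TK_s^2 .
$$

Both lie in $[0,1]$.

**Theorem 1.** *Let $\boldsymbol g=DF(\boldsymbol z)^\top\boldsymbol z$. As $n\to\infty$, uniformly in $T\ge1$ and $\boldsymbol z\in\mathcal K$,*

$$
M=\boldsymbol z\cdot F(\boldsymbol z)+o(1),\qquad \sigma_T^2=\|F(\boldsymbol z)\|^2+2\lambda_1F(\boldsymbol z)\cdot\boldsymbol g+\lambda_2\|\boldsymbol g\|^2+o(1).
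$$

*For the flat window with $T/n\to\tau\in[0,\infty]$,*

$$
(\lambda_1,\lambda_2)\to\begin{cases}\big(\tau/2,\ \tau-\tau^2/3\big)&\text{if }\tau\le1,\\ \big(1-\frac1{2\tau},\ 1-\frac1{3\tau}\big)&\text{if }\tau\ge1.\end{cases} \tag{4}
$$

Eq. 4 gives the rolling-scheme coefficients of West & McCracken (1998). We will also need the general weights and the uniformity in $T$.

Now consider the combination $(1-\beta)\boldsymbol w_{\rm MV}+\beta\hat{\boldsymbol w}_{\rm MS}$. We allow $\beta$ to be a continuously differentiable function of $\hat\theta\in(0,1]$. Define

$$
h(\psi)=(1-\beta)\cos\psi+\frac{\beta}{\cos\psi},\qquad u=\frac{1/h-\cos\psi}{\sin\psi},\qquad v=\frac{h'}{h}, \tag{5}
$$

where $\beta=\beta(\cos\psi)$, and $u=v=0$ at $\psi=0$. The limiting expected return is $\|\boldsymbol z\|h(\psi)$.

**Theorem 2.** *If $h>0$, then uniformly in $T\ge1$ and $\boldsymbol z\in\mathcal K$,*

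$$
\mathrm{Reg}_T^2=1+\big((1-\lambda_1)u-\lambda_1v\big)^2+(\lambda_2-\lambda_1^2)(u+v)^2+o(1). \tag{6}
$$

So the one-period regret tends to $\sqrt{1+u^2}$, which depends on the *level* of $h$. The long-run regret tends to $\sqrt{1+v^2}$, which depends on its *slope*.

**Corollary 1.** *Use the flat window, let $T/n\to\tau$ and $0<\theta<1$, and take $\lambda_1,\lambda_2$ from Eq. 4.*

*(a) The capped sample maximum-Sharpe portfolio satisfies*

$$
\frac1{\mathcal S_T^2}\to\frac{1-\lambda_2}{\mathcal S(\boldsymbol w_{\rm MS})^2}+\frac{\lambda_2}{\mathcal S(\boldsymbol w_{\rm MV})^2}.
$$

*In particular, $\mathcal S_T\to\mathcal S(\boldsymbol w_{\rm MV})$ when $\tau=\infty$.*

*(b) For $\tau=\infty$, the best constant weight in $[0,1]$ is $\beta=\theta^2/(1+\theta^2)$. Its regret tends to one.*

*(c) For the weight $\beta=\hat\theta/(1+\hat\theta)$,*

$$
\mathrm{Reg}_T^2\to1+(1-2\lambda_1+\lambda_2)\,\frac{1-\theta}{1+\theta}.
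$$

*This limit is one when $\tau=\infty$. The policy beats the one in (a) for every $\theta$ once $\tau\ge2-\sqrt3$.*

Part (a) has a simple cause. A month in which the tilt $\boldsymbol w_{\rm MS}-\boldsymbol w_{\rm MV}$ does well makes the policy tilt further for the next $n$ months. The tilt has a positive mean, so that month's luck keeps being paid out.

We call the policy in (c) the *bisector*, since it holds

$$
F_B(\hat{\boldsymbol z})=\frac{\boldsymbol e+\hat{\boldsymbol z}/\|\hat{\boldsymbol z}\|}{1+\hat\theta}.
$$

It puts equal risk in $\boldsymbol w_{\rm MV}$ and $\hat{\boldsymbol w}_{\rm MS}$. In Chakrabarti's parametrization $\boldsymbol m+\alpha\hat{\boldsymbol z}$, it sets $\alpha=\|\boldsymbol m\|/\|\hat{\boldsymbol z}\|$. In the long run it has the Sharpe ratio of $\boldsymbol w_{\rm MS}$ and the variance of $\boldsymbol w_{\rm MV}$.

## 4. Robust Optimization over Holding Periods

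We now allow all policies. They need not be combination portfolios, smooth, or symmetric in the training samples.

### 4.1. Limits on all policies

Our tool is an inequality of Cramér–Rao and Bhattacharyya (1946) type. Its second-order term uses the finite length of the window. We treat it as a differential inequality for $M$, in the manner of Hodges & Lehmann (1951).

**Theorem 3.** *Suppose returns are Gaussian and $E[R_1^2]<\infty$ at $\boldsymbol z$. Then $M$ is smooth. For all $n$, $p$ and $T$, we have at $\boldsymbol z$*

$$
\Big(1+\frac nT\Big)\sigma_T^2\ \ge\ \|\nabla M\|^2+\frac{(\mathcal LM)^2}{2(p-1)(2n+1)},
$$

*where $\mathcal L$ is the Laplacian in $\boldsymbol b$.*

The next theorem answers our first question.

**Theorem 4.** *Suppose returns are Gaussian and $p/n\to\rho\in[0,\infty)$. Let $U\subset(0,\infty)^2$ be open and nonempty, and let $\mathcal Z_n=\{\boldsymbol z:(a,\Delta)\in U\}$. Suppose the policies $\pi_n$ attain the benchmark of Eq. 3, in the sense that*

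$$
\liminf_{n\to\infty}\ \inf_{\boldsymbol z\in\mathcal Z_n}\ \mathcal S_1(\pi_n)/\mathcal S_\star\ \ge\ 1 .
$$

*Then, for any holding periods $T_n$,*

$$
\limsup_{n\to\infty}\ \inf_{\boldsymbol z\in\mathcal Z_n}\ \frac{\mathcal S_{T_n}(\pi_n)}{\mathcal S(\boldsymbol w_{\rm MV})\sqrt{1+n/T_n}}\ \le\ \inf_U\frac1{\sqrt{1+\epsilon}},\qquad\text{where }\ \epsilon=\frac{\rho\,a^2\Delta^3(5\Delta+8\rho)}{(\Delta+\rho)^4\,\mathcal S_\star^4}.
$$

So when $T_n/n\to\infty$, such a policy guarantees no gain over $\boldsymbol w_{\rm MV}$, however small the uncertainty set $U$ is. If $\rho>0$, its worst case is strictly worse than $\boldsymbol w_{\rm MV}$.

The hypothesis can be met when $U$ has compact closure in $(0,\infty)^2$. Take $\boldsymbol x=\boldsymbol e+\hat c\,\hat{\boldsymbol b}$, where $\hat c$ is a clipped estimate of $\Delta/(a(\Delta+\rho))$ based on $\hat a$ and $\|\hat{\boldsymbol b}\|^2-p/n$.

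**Remark 1.** *The infimum over $\boldsymbol z$ cannot be dropped. Fix $p$ and a point $\boldsymbol z_0$. Modify the capped sample maximum-Sharpe policy by replacing $\hat{\boldsymbol z}$ with $\boldsymbol z_0$ whenever they are within $n^{-1/4}$. The policy stays optimal for one period. At $\boldsymbol z_0$, it holds $\boldsymbol w_{\rm MS}$ except with probability exponentially small in $\sqrt n$, so its regret there tends to one at all holding periods. This is Hodges' superefficiency phenomenon.*

From now on $p$ is fixed. Like AlphaRob, we use a floor $\theta_-\in[0,1)$, and we let $\mathcal C=\{\boldsymbol z\neq\mathbf 0:\theta>\theta_-\}$. The bisector is essentially the only sensible way to remove long-run regret on $\mathcal C$.

**Theorem 5.** *Suppose returns are Gaussian and $T_n/n\to\infty$. Suppose $\limsup_n\sup_{\mathcal K}\mathrm{Reg}_{T_n}(\pi_n)\le1$ for every compact $\mathcal K\subset\mathcal C$. Then, at every $\boldsymbol z\in\mathcal C$,*

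$$
M(\boldsymbol z)\to\|\boldsymbol z\|\qquad\text{and}\qquad \mathrm{Reg}_1^2\ge(1-o(1))\Big(\frac2{1+\theta}+E\|\boldsymbol x_1-F_B(\boldsymbol z)\|^2\Big).
$$

*Also, $\sup_B\mathrm{Reg}_{T_n}\to1$ on every closed ball $B\subset\mathcal C$ of positive radius.*

The bisector has $\mathrm{Reg}_1^2\to2/(1+\theta)$. So it is the best of these policies for one period, and any that matches it must converge to the same portfolio. The last claim supports $\|\boldsymbol z\|$ as the long-run benchmark. A policy that reaches it throughout $\mathcal C$ cannot exceed it by a fixed margin on any ball.

### 4.2. The minimax policy

Define the worst-case regret of a sequence of policies as

$$
\mathcal R=\sup_{\mathcal K\subset\,\mathcal C\text{ compact}}\ \limsup_{n\to\infty}\ \sup_{\boldsymbol z\in\mathcal K}\ \sup_{T\ge1}\ \mathrm{Reg}_T(\pi_n).
$$

Both $\boldsymbol w_{\rm MV}$ and the capped $\hat{\boldsymbol w}_{\rm MS}$ have $\mathcal R\ge1/\theta_-$. The next theorem answers our second question.

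**Theorem 6.** *Let $\psi_+=\arccos\theta_-$, and let $\kappa$ be the unique positive root of*

$$
\cos\psi_++\kappa\sin\psi_+=\exp(-\kappa\psi_+). \tag{7}
$$

*(a) Under Gaussian returns, every sequence of policies has $\mathcal R\ge\sqrt{1+\kappa^2}$.*

*(b) For every noise law with finite variance, some sequence of combination portfolios has $\mathcal R\le\sqrt{1+\kappa^2}$.*

For $\theta_-=0$, we get $\kappa\approx0.4745$ and a minimax regret of about $1.107$. For AlphaRob's default $\theta_-=0.2$, we get $\kappa\approx0.3923$ and a regret of about $1.074$.

The minimax policy targets the logarithmic spiral $h(\psi)=\exp(\kappa\psi)$. This keeps both $|u|$ and $|v|$ at most $\kappa$. It also weights the past harmonically, which removes the last term of Eq. 6 at all holding periods at once.

**Algorithm 1** (Spiral policy)

1. Solve Eq. 7 for $\kappa$.
2. Estimate $\boldsymbol\mu$ with weights $k_j=1/(jH_n)$, where $H_n=\sum_{j\le n}1/j$.
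3. Compute $\hat{\boldsymbol w}_{\rm MS}$, $\hat\theta$ and $\hat\psi=\arccos\hat\theta$ from this estimate.
4. Set $h=\exp\int_0^{\hat\psi}\min(\kappa,Ns)\,ds$ and $\beta=\hat\theta(h-\hat\theta)/(1-\hat\theta^2)$.
5. Return the capped combination $(1-\beta)\boldsymbol w_{\rm MV}+\beta\hat{\boldsymbol w}_{\rm MS}$.

The constant $N$ smooths the spiral near $\hat\psi=0$, where $\beta$ can exceed one. In Theorem 6(b), $N$ grows and the cap is relaxed slowly with $n$.

**Remark 2.** *Harmonic weights converge only logarithmically in $n$, so their role is to establish the exact constant. With the ordinary sample mean in step 2, the same construction gives $\mathcal R\le\sqrt{1+7\kappa^2/4}$. This is about $1.181$ for $\theta_-=0$ and $1.127$ for $\theta_-=0.2$.*

## 5. Numerical Illustration

Table 1 evaluates Eq. 6 for the flat window. The entries are large-$n$ limits, not simulation results.

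| $\theta$ | Policy | $\tau=0$ | $0.5$ | $1$ | $5$ | $\infty$ |
|---|---|---|---|---|---|---|
| 0.7 | Min Var | 1.43 | 1.43 | 1.43 | 1.43 | 1.43 |
| | Est. Max Sharpe | 1.00 | 1.20 | 1.30 | 1.40 | 1.43 |
| | Bisector | 1.08 | 1.08 | 1.06 | 1.01 | 1.00 |
| | Spiral | 1.00 | 1.04 | 1.05 | 1.07 | 1.07 |
| 0.4 | Min Var | 2.50 | 2.50 | 2.50 | 2.50 | 2.50 |
| | Est. Max Sharpe | 1.00 | 1.79 | 2.12 | 2.43 | 2.50 |
| | Bisector | 1.20 | 1.18 | 1.13 | 1.03 | 1.00 |
| | Spiral | 1.03 | 1.08 | 1.09 | 1.08 | 1.07 |

Table 1: *Limiting regret at holding period $T=\tau n$.* The spiral uses $\theta_-=0.2$.

The loss appears well before the long-run limit. With $n=120$ months, $\tau=0.5$ is a five-year holding period, and the threshold in Corollary 1(c) is 33 months.

## 6. Discussion

For a rolling policy, the one-period and long-run Sharpe ratios are conflicting objectives. The first asks for the expected return $\|\boldsymbol z\|/\theta$, and the second asks for $\|\boldsymbol z\|$. Optimizing only the first gives up, in the worst case, the entire long-run advantage over the minimum-variance portfolio. But for fixed $p$ and large $n$, the compromise is cheap. The spiral policy keeps over 90% of the maximum Sharpe ratio at every holding period.

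These findings do not contradict the empirical results of Chakrabarti (2021), which use the standard deviation of monthly returns. They show that such Sharpe ratios should not be scaled by $\sqrt T$ once $T$ is a sizable fraction of the window.

Our analysis ignores compounding and transaction costs, and it does not rank policies by expected utility. The lower bounds also cover policies that estimate $\Sigma$ from the window, but the constructions use the true $\Sigma$. The minimax regret remains open when $\Sigma$ is unknown or when $p$ grows with $n$.

## Appendix: Proofs

### Proof of Theorem 1

The capped $F$ is bounded, and its derivative is bounded and uniformly continuous. Since $E\|\hat{\boldsymbol z}_t-\boldsymbol z\|^2=p\sum_jk_j^2\to0$, the claim about $M$ follows.

Let $G(\boldsymbol\zeta)=\boldsymbol z\cdot(F(\boldsymbol\zeta)-F(\boldsymbol z))-\boldsymbol g\cdot(\boldsymbol\zeta-\boldsymbol z)$. Then

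$$
R_t=\boldsymbol z\cdot F(\boldsymbol z)+\big[F(\boldsymbol z)\cdot\boldsymbol\xi_t+\boldsymbol g\cdot(\hat{\boldsymbol z}_t-\boldsymbol z)\big]+(F(\hat{\boldsymbol z}_t)-F(\boldsymbol z))\cdot\boldsymbol\xi_t+G(\hat{\boldsymbol z}_t).
$$

The bracketed terms sum to $\sum_{s=1-n}^T(1_{s\ge1}F(\boldsymbol z)+K_s\boldsymbol g)\cdot\boldsymbol\xi_s$. The variance of this sum is exactly $T$ times the stated main term, which is bounded. So it suffices to show that each remaining sum has variance $o(T)$.

The third terms are martingale differences, each with variance $O(\sum_jk_j^2)$.

For the last terms, note that $\|\nabla G(\boldsymbol\zeta)\|\le\omega(\|\boldsymbol\zeta-\boldsymbol z\|)$. Here $\omega$ is bounded and nondecreasing, satisfies $\omega(0+)=0$, and is the same for all $\boldsymbol z\in\mathcal K$. Replace $\boldsymbol\xi_s$ by an independent copy $\boldsymbol\xi_s'$, so that $\hat{\boldsymbol z}_t$ becomes $\hat{\boldsymbol z}_t'$. This changes $G(\hat{\boldsymbol z}_t)$ by at most

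$$
k_{t-s}\,\|\boldsymbol\xi_s-\boldsymbol\xi_s'\|\ \omega\big(\max\{\|\hat{\boldsymbol z}_t-\boldsymbol z\|,\|\hat{\boldsymbol z}_t'-\boldsymbol z\|\}\big).
$$

The last factor is bounded and tends to zero in probability, uniformly in $s$ and $t$. Also, $\|\boldsymbol\xi_s-\boldsymbol\xi_s'\|^2$ has a fixed integrable law. So the change has $L^2$ norm at most $k_{t-s}\delta_n$, with $\delta_n\to0$.

The Efron–Stein inequality (Steele, 1986) bounds the variance of a function of independent variables by half the sum of the expected squared changes under such replacements. Since $0\le K_s\le1$ and $\sum_sK_s=T$,

$$
Var\Big[\sum_tG(\hat{\boldsymbol z}_t)\Big]\le\frac{\delta_n^2}2\sum_sK_s^2\le\frac{\delta_n^2T}2 .
$$

For the flat window,

$$
\lambda_1=\frac1{nT}\sum_{s=1}^T\min(T-s,n),\qquad \lambda_2=\frac1{n^2T}\sum_{t,t'=1}^T(n-|t-t'|)_+ .
$$

Evaluating these sums gives Eq. 4. ∎

### Proof of Theorem 2 and Corollary 1

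The rule is $F(\boldsymbol z)=\boldsymbol e+\beta(\theta)\boldsymbol b/a$. Let $\phi(\boldsymbol z)=\boldsymbol z\cdot F(\boldsymbol z)=\|\boldsymbol z\|h(\psi)$, so that $\boldsymbol g=\nabla\phi-F$. If $\psi=0$, then $F=\boldsymbol e$ and $\boldsymbol g=\mathbf 0$, and Eq. 6 follows.

Otherwise, use the orthonormal vectors $\bar{\boldsymbol z}=\boldsymbol z/\|\boldsymbol z\|$ and $\boldsymbol\nu=-\sin\psi\,\boldsymbol e+\cos\psi\,\boldsymbol b/\|\boldsymbol b\|$. We have $\boldsymbol e=\cos\psi\,\bar{\boldsymbol z}-\sin\psi\,\boldsymbol\nu$. From $F\cdot\bar{\boldsymbol z}=h$ and $F\cdot\boldsymbol e=1$,

$$
F=h(\bar{\boldsymbol z}-u\boldsymbol\nu),\qquad \nabla\phi=h(\bar{\boldsymbol z}+v\boldsymbol\nu),\qquad \boldsymbol g=h(u+v)\boldsymbol\nu. \tag{8}
$$

Theorem 1 gives $\sigma_T^2=h^2\big[1+u^2-2\lambda_1u(u+v)+\lambda_2(u+v)^2\big]+o(1)$. Dividing by $M^2/\|\boldsymbol z\|^2=h^2+o(1)$ gives Eq. 6.

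For (a), $h=1/\cos\psi$, so $u=0$ and $v=\tan\psi$. Hence $\mathrm{Reg}_T^2\to1+\lambda_2(\theta^{-2}-1)$.

For (b), the limit is $1+v^2$. The derivative $h'=\sin\psi\,(\beta/\theta^2-1+\beta)$ vanishes exactly at the stated $\beta$.

For (c), $h\equiv1$, so $v=0$ and $u=\tan(\psi/2)$. Since $\tan\psi>2\tan(\psi/2)$, the bisector wins whenever $1-2\lambda_1+\lambda_2\le4\lambda_2$. By Eq. 4, this holds for $\tau\ge1$. For $\tau\le1$ it reads $\tau^2-4\tau+1\le0$. ∎

### Proof of Theorem 3

The return $R_t$ depends only on the observations indexed by $W_t=\{t-n,\dots,t\}$. So

$$
M(\boldsymbol z+\boldsymbol\delta)=E_{\boldsymbol z}\Big[R_t\exp\Big(\boldsymbol\delta\cdot\sum_{s\in W_t}\boldsymbol\xi_s-\frac{n+1}2\|\boldsymbol\delta\|^2\Big)\Big].
$$

By Cauchy–Schwarz, this is finite for all $\boldsymbol\delta$, and we may differentiate under the expectation. Let $d=p-1$, and let $\boldsymbol\eta_s$ be the part of $\boldsymbol\xi_s$ orthogonal to $\boldsymbol e$. Then

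$$
\nabla M=E\Big[R_t\sum_{s\in W_t}\boldsymbol\xi_s\Big],\qquad \mathcal LM=E\Big[R_t\sum_{s,s'\in W_t}(\boldsymbol\eta_s\cdot\boldsymbol\eta_{s'}-d\,1_{s=s'})\Big].
$$

With indices in $\{1-n,\dots,T\}$, define

$$
\boldsymbol L=\sum_s\boldsymbol\xi_s,\qquad Q=\sum_{|s-s'|\le n}(\boldsymbol\eta_s\cdot\boldsymbol\eta_{s'}-d\,1_{s=s'}).
$$

Every pair from $W_t$ appears in $Q$. Any term with an index outside $W_t$ is uncorrelated with $R_t$. So $\sum_tR_t$ has covariance $T\nabla M$ with $\boldsymbol L$, and covariance $T\mathcal LM$ with $Q$.

The coordinates of $\boldsymbol L$ and the variable $Q$ are mutually uncorrelated. Each coordinate has variance $T+n$. The variance of $Q$ is $2d$ times the number of ordered pairs in its sum, so it is at most $2d(2n+1)(T+n)$. Bessel's inequality now gives

$$
T\sigma_T^2\ge\frac{T^2}{T+n}\Big(\|\nabla M\|^2+\frac{(\mathcal LM)^2}{2d(2n+1)}\Big).\qquad∎
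$$

### Proof of Theorem 4

Suppose that for some $c>0$, along a subsequence and throughout $\mathcal Z_n$,

$$
M\ge(1-\delta_n)\,\mathcal S_\star\,\sigma_1,\qquad M\ge c\,a\sqrt{1+n/T_n}\ \sigma_{T_n}, \tag{9}
$$

where $\delta_n\to0$. The first inequality is the hypothesis. It suffices to show that $c\le(1+\epsilon)^{-1/2}$ at each point of $U$.

*Step 1: Symmetrization.* For an orthogonal map $O$ that fixes $\boldsymbol e$, let $\pi_O(\mathcal D)=O^{-1}\pi(O\mathcal D)$, where $\mathcal D$ is the window. The return process of $\pi_O$ at $\boldsymbol z$ has the same law as that of $\pi$ at $O\boldsymbol z$. By Eqs. 2 and 9 and the continuity of $M$, the $L^2$ norm of $\pi_O(\mathcal D)$ is bounded in $O$. So the Haar average $\bar\pi=\int\pi_O\,dO$ exists for almost every $\mathcal D$. We set $\bar\pi=\boldsymbol e$ elsewhere.

The mean return of $\bar\pi$ is $\int M(O\boldsymbol z)\,dO$. By Minkowski's inequality, its $\sigma_T$ is at most $\int\sigma_T(O\boldsymbol z)\,dO$. Hence $\bar\pi$ also satisfies Eq. 9, and we replace $\pi$ by $\bar\pi$. Now $M$ and $\ell=(E\|\boldsymbol x_1-\boldsymbol e\|^2)^{1/2}$ depend only on $(a,\Delta)$.

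*Step 2: The limit of $M$.* Draw $\boldsymbol b$ uniformly from the sphere $\|\boldsymbol b\|^2=\Delta$, which changes neither $M$ nor $\ell$. By Cauchy–Schwarz,

$$
M-a=E\big[E[\boldsymbol b\mid\mathcal D]\cdot(\boldsymbol x_1-\boldsymbol e)\big]\le\gamma_n\ell,\qquad\text{where }\gamma_n^2=E\|E[\boldsymbol b\mid\mathcal D]\|^2 .
$$

The posterior density is proportional to $\exp(n\boldsymbol b\cdot\hat{\boldsymbol b})$, where $\hat{\boldsymbol b}$ is the sample estimate of $\boldsymbol b$. Let $Z$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^d$. Then $\|E[\boldsymbol b\mid\mathcal D]\|=\sqrt\Delta\,A$, where $A=Z'(s)/Z(s)\in[0,1]$ and $s=n\sqrt\Delta\,\|\hat{\boldsymbol b}\|$.

As a radial function on $\mathbb R^d$, $Z$ equals its own Laplacian. That is, $Z''+(d-1)Z'/s=Z$. Also, $Z''/Z\ge A^2$ by Cauchy–Schwarz. Therefore

$$
A^2+(d-1)A/s\le1 .
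$$

Now $\|\hat{\boldsymbol b}\|^2\to\Delta+\rho$ in probability, so $(d-1)/s\to\rho/\sqrt{\Delta(\Delta+\rho)}$. The positive root of the limiting quadratic is $\sqrt{\Delta/(\Delta+\rho)}$. It follows that $\gamma_n\le\gamma+o(1)$ locally uniformly on $U$, where $\gamma=\Delta/\sqrt{\Delta+\rho}$. (This constant also appears in the bound of Pav, 2014.)

Together with Eqs. 2 and 9, this gives

$$
(1-\delta_n)\,\mathcal S_\star\sqrt{1+\ell^2}\ \le\ M\ \le\ a+(\gamma+o(1))\ell .
$$

Since $\mathcal S_\star^2=a^2+\gamma^2$, the angle between $(1,\ell)$ and $(a,\gamma)$ must tend to zero. So $\ell\to\gamma/a$, and $M\to\phi:=a+\gamma^2/a$ locally uniformly on $U$.

*Step 3: The information inequality.* In the coordinates $(a,\Delta)$, the right side of Theorem 3 is $\|\boldsymbol V_n\|^2$, where

$$
\boldsymbol V_n=\Big(\partial_aM,\ \ 2\sqrt\Delta\,\partial_\Delta M,\ \ \frac{2d\,\partial_\Delta M+4\Delta\,\partial_\Delta^2M}{\sqrt{2d(2n+1)}}\Big).
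$$

By Eq. 9, $\|\boldsymbol V_n\|\le M/(ca)$. So for any smooth probability density $\chi$ with compact support in $U$,

$$
\Big\|\int\chi\boldsymbol V_n\Big\|\le\int\chi\,\frac M{ca}.
$$

Integrating by parts moves all derivatives off $M$. Step 2 then lets us pass to the limit, in which $M$ becomes $\phi$ and $\boldsymbol V_n$ becomes

$$
\boldsymbol V=\big(\partial_a\phi,\ 2\sqrt\Delta\,\partial_\Delta\phi,\ \sqrt\rho\,\partial_\Delta\phi\big).
$$

Shrinking $\chi$ to a point gives $\|\boldsymbol V\|\le(1+q)/c$ on $U$, where $q=\gamma^2/a^2$. Finally,

$$
\|\boldsymbol V\|^2=(1-q)^2+q\,\frac{(4\Delta+\rho)(\Delta+2\rho)^2}{(\Delta+\rho)^3}=(1+q)^2+q\,\frac{\rho\Delta(5\Delta+8\rho)}{(\Delta+\rho)^3}=(1+q)^2(1+\epsilon).
$$

Hence $c\le(1+\epsilon)^{-1/2}$. ∎

### A lemma for Theorems 5 and 6

Write $M_n$ for the mean return of $\pi_n$, and let $h_n=M_n(\boldsymbol z)/\|\boldsymbol z\|$.

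**Lemma 1.** *Suppose returns are Gaussian and $T_n/n\to\infty$. Suppose $\limsup_n\sup_{\mathcal K}\mathrm{Reg}_{T_n}\le C<\infty$ for every compact $\mathcal K\subset\mathcal C$. Then, for every $\boldsymbol z\in\mathcal C$ and every real $s$,*

$$
\limsup_n|\log h_n+s|\le C\sqrt{s^2+\psi^2}.
$$

*Proof.* On any compact subset of $\mathcal C$ and for large $n$, we have $M_n>0$. There, Theorem 3 gives

$$
\|\nabla\log M_n\|\le\sqrt{1+n/T_n}\ \ \mathrm{Reg}_{T_n}/\|\boldsymbol z\| . \tag{10}
$$

Consider the path

$$
\boldsymbol z(t)=\|\boldsymbol z\|\exp(-s(1-t))\big(\cos(t\psi)\,\boldsymbol e+\sin(t\psi)\,\boldsymbol b/\|\boldsymbol b\|\big),\qquad0\le t\le1,
$$

omitting the sine term if $\psi=0$. It stays in $\mathcal C$, ends at $\boldsymbol z$, and satisfies $\|\boldsymbol z'(t)\|/\|\boldsymbol z(t)\|=\sqrt{s^2+\psi^2}$. It starts at a multiple of $\boldsymbol e$, so $M_n(\boldsymbol z(0))=\|\boldsymbol z\|\exp(-s)$ by Eq. 2. Integrating Eq. 10 along the path proves the claim. ∎

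### Proof of Theorem 5

Apply Lemma 1 with $C=1$. We send the starting point to both ends of the ray, as one does with Busemann functions in geometry. Letting $s\to\infty$ gives $\limsup\log h_n\le0$. Letting $s\to-\infty$ gives $\liminf\log h_n\ge0$. So $h_n\to1$.

Next, $F_B(\boldsymbol z)\cdot E[\boldsymbol x_1]=(1+h_n)/(1+\theta)$, which tends to $2/(1+\theta)=\|F_B(\boldsymbol z)\|^2$. Therefore

$$
\sigma_1^2\ge E\|\boldsymbol x_1\|^2=\frac2{1+\theta}+E\|\boldsymbol x_1-F_B(\boldsymbol z)\|^2+o(1).
$$

Since $\mathrm{Reg}_1=\sigma_1/h_n$, the second claim follows.

Finally, $B$ contains a segment from some $\boldsymbol z$ to $(1+\delta)\boldsymbol z$ with $\delta>0$. The increase of $\log M_n$ along it tends to $\log(1+\delta)$. By Eq. 10, this increase is at most $(1+o(1))\log(1+\delta)\sup_B\mathrm{Reg}_{T_n}$. So $\liminf\sup_B\mathrm{Reg}_{T_n}\ge1$. ∎

### Proof of Theorem 6 and Remark 2

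The left side of Eq. 7 increases without bound in $\kappa$, and the right side decreases. The left side is smaller at $\kappa=0$. So there is exactly one positive root.

*(a) Lower bound.* Eq. 2 implies $\mathrm{Reg}_1\ge1$. So we may assume that $\mathcal R=\sqrt{1+k^2}$ with $0\le k<\infty$. Fix $\boldsymbol z$ with $0<\psi<\psi_+$. Lemma 1 with $T_n=n^2$ gives

$$
\limsup_n\log h_n\le\inf_s\Big(\sqrt{1+k^2}\sqrt{s^2+\psi^2}-s\Big)=k\psi .
$$

The vector $E[\boldsymbol x_1]$ has inner product $h_n$ with $\bar{\boldsymbol z}$ and inner product one with $\boldsymbol e$. As in Eq. 8, these determine its component along $\boldsymbol\nu$. Since $\sigma_1\ge\|E[\boldsymbol x_1]\|$,

$$
\mathrm{Reg}_1^2\ge1+\Big(\frac{1/h_n-\cos\psi}{\sin\psi}\Big)^2 .
$$

So $\limsup_n1/h_n\le\cos\psi+k\sin\psi$. The two bounds together give

$$
\exp(-k\psi)\le\cos\psi+k\sin\psi .
$$

Letting $\psi\uparrow\psi_+$ shows that $k\ge\kappa$.

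*(b) The rule.* On $[0,\psi_+]$ we have

$$
\cos\psi-\kappa\sin\psi\ \le\ \exp(-\kappa\psi)\ \le\ \cos\psi+\kappa\sin\psi. \tag{11}
$$

For the first inequality, $\exp(\kappa\psi)(\cos\psi-\kappa\sin\psi)$ starts at one and has derivative $-(1+\kappa^2)\exp(\kappa\psi)\sin\psi\le0$. The second compares a convex function with a concave one, and they agree at both endpoints.

Let $h$ be the function in Algorithm 1. Near $\psi=0$, it equals $\exp(N\psi^2/2)$. This is analytic in $\theta$ at $\theta=1$, where $h-\theta$ vanishes. So $\beta$ extends to a continuously differentiable function on $(0,1]$, and Theorem 2 applies.

We have $0\le v\le\kappa$ and $1\le h\le\exp(\kappa\psi)$. The upper bound on $h$ and Eq. 11 give $u\ge-\kappa$. The lower bound gives $u\le\tan(\psi/2)$, which is at most $\kappa$ for $\psi\le2\arctan\kappa$. On the rest of $[0,\psi_+]$, $\sin\psi$ is bounded away from zero, and $h\to\exp(\kappa\psi)$ uniformly as $N\to\infty$. By Eq. 11, we therefore have $|u|\le\kappa_N$ on $[0,\psi_+]$, for some $\kappa_N\downarrow\kappa$. Eq. 6 now gives

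$$
\mathrm{Reg}_T^2\le1+\kappa_N^2+4\kappa_N^2(\lambda_2-\lambda_1^2)+o(1). \tag{12}
$$

*The weights.* Observe that

$$
T(\lambda_2-\lambda_1^2)=\min_\lambda\sum_{s=1-n}^T(K_s-\lambda1_{s\ge1})^2 .
$$

Choose $\lambda=K_0$, and use $k_j\le1/(jH_n)$. Then

$$
H_n^2\,T(\lambda_2-\lambda_1^2)\le\sum_{i=1}^T\Big(\sum_{j=i}^T\frac1j\Big)^2+\sum_{i\ge0}\Big(\sum_{t=1}^T\frac1{t+i}\Big)^2 .
$$

The first sum equals $\sum_{j,j'\le T}1/\max(j,j')$, which is at most $2T$. The second is at most $\pi^2T$, because the Hilbert matrix has operator norm $\pi$. So $\lambda_2-\lambda_1^2\le(2+\pi^2)/H_n^2\to0$, uniformly in $T$. Also $\sum_jk_j^2\le\pi^2/(6H_n^2)\to0$, as Theorem 1 requires.

*The sequence.* Choose increasing compact sets $\mathcal K_N\subset\mathcal C$ that eventually contain any given compact subset of $\mathcal C$. Cap the $N$-th rule outside a neighborhood of $\mathcal K_N$. By Eq. 12, there are thresholds $n_1<n_2<\cdots$ such that this rule has $\mathrm{Reg}_T^2\le1+\kappa_N^2+1/N$ on $\mathcal K_N$, for all $T$ and all $n\ge n_N$. Using the $N$-th rule for $n_N\le n<n_{N+1}$ gives $\mathcal R\le\sqrt{1+\kappa^2}$.

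*The flat window.* The main term of Eq. 6 is convex in $(u,v)$. So its maximum over $[-\kappa,\kappa]\times[0,\kappa]$ is at a corner. The corner values have the form $1+C\kappa^2$, where $C$ is $1$, $\,1-2\lambda_1+\lambda_2$, or $1+4(\lambda_2-\lambda_1)$. By Eq. 4, the largest limiting value of $C$ is $7/4$, attained at $\tau=3/4$. The same diagonal choice of rules then proves Remark 2. ∎

## References

Barendse, S., & Cheng, M. (2026). Sharpe ratio inference after machine learning. arXiv:2611.29747.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, *8*, 1–14.

Chakrabarti, D. (2021). Parameter-free robust optimization for the maximum-Sharpe portfolio problem. *European Journal of Operational Research*, *293*, 388–399.

Deng, Y., Gao, J., & Wang, W. (2026). On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.

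Goetzmann, W., Ingersoll, J., Spiegel, M., & Welch, I. (2007). Portfolio performance manipulation and manipulation-proof performance measures. *Review of Financial Studies*, *20*, 1503–1546.

Hodges, J. L., & Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (pp. 13–22).

Kan, R., Wang, X., & Zhou, G. (2022). Optimal portfolio choice with estimation risk: No risk-free asset case. *Management Science*, *68*, 2047–2068.

Kan, R., & Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis*, *42*, 621–656.

Kazak, E., & Pohlmeier, W. (2019). Testing out-of-sample portfolio performance. *International Journal of Forecasting*, *35*, 540–554.

Lassance, N. (2021). Maximizing the out-of-sample Sharpe ratio. Working paper. See also the article of this title in *Operations Research*, doi:10.1287/opre.2025.2500.

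Li, D., & Ng, W.-L. (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Mathematical Finance*, *10*, 387–406.

Lo, A. W. (2002). The statistics of Sharpe ratios. *Financial Analysts Journal*, *58*(4), 36–52.

Okhrin, Y., & Schmid, W. (2006). Distributional properties of portfolio weights. *Journal of Econometrics*, *134*, 235–256.

Paskaramoorthy, A., van Zyl, T., & Gebbie, T. (2025). The bias of IID resampled backtests for rolling-window mean-variance portfolios. arXiv:2505.06383.

Pav, S. E. (2014). Bounds on portfolio quality. arXiv:1409.5936.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *The Annals of Statistics*, *14*, 753–758.

West, K. D., & McCracken, M. W. (1998). Regression-based tests of predictive ability. *International Economic Review*, *39*, 817–840.
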